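\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}

\title{On Sparse Reflexive Generalized Inverses, without Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fampa and Lee showed that a determinant-based local search on a real matrix of rank $r$ yields a reflexive generalized inverse with at most $r^2$ nonzeros and with (vector) 1-norm at most $r^2(1+\epsilon)^2$ times the least possible. We prove this in a few lines from one matrix identity and Cramer's rule, with no use of linear optimization. The proof gives a stronger, entrywise bound. From the same identity, we obtain their exact results for rank 1 and for nonnegative matrices of rank 2.
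\end{abstract}

\section{Introduction}

A generalized inverse that is to be applied to many vectors should have few nonzeros, and these should not be large. Fampa and Lee \cite{FL18} achieved both aims for a rank-$r$ matrix by inverting a well-chosen $r\times r$ submatrix and padding with zeros. Their main theorem \cite[Theorem 9]{FL18} states that if the submatrix has locally maximum absolute determinant, up to a tolerance $1+\epsilon$, then the result has 1-norm within a factor $r^2(1+\epsilon)^2$ of the minimum. They also showed that a suitable submatrix attains the minimum when $r=1$, and when $r=2$ and the matrix is nonnegative. We give simpler proofs of all three results. The idea is to express the inverse of the submatrix directly in terms of the generalized inverse with which it is being compared.

\medskip
\noindent{\bf Notation:} For a matrix or vector $M$, we let $\|M\|_1$ be the sum, and $\|M\|_{\max}$ the largest, of the absolute values of its entries. The submatrix with ordered row set $\sigma$ and ordered column set $\tau$ is $M[\sigma,\tau]$, and a colon stands for all indices. Throughout, $A\in\mathbb{R}^{m\times n}$ and $r:=\rank(A)\geq 1$. (For $A=0$, the zero matrix is an optimal generalized inverse.)

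\subsection{Generalized inverses}

Only the first two of Penrose's equations \cite{Penrose} concern us:
\begin{align}
AHA&=A, \tag{P1}\label{P1}\\
HAH&=H. \tag{P2}\label{P2}
\end{align}
A solution $H\in\mathbb{R}^{n\times m}$ of \ref{P1} is a \emph{generalized inverse} of $A$, and it is \emph{reflexive} if it also solves \ref{P2}. We write $H_{\rm opt}$ for a generalized inverse of least 1-norm, reflexive or not.

\subsection{Earlier proofs}

The proofs in \cite{FL18} write the 1-norm problem as a linear program, exhibit a dual solution, compute its objective value, and check its feasibility block by block. For general $r$, the dual solution chosen there does not always have the claimed value. Xu, Fampa, Lee and Ponte \cite[Theorem 2.6 and Remark 2.9]{XFLP} repaired it, using the sign pattern of the inverted submatrix. Theirs is the simplest proof of the main theorem that we know of, and it is the one cited in the recent account \cite[\S2]{AFLLP}. The related guarantees in \cite[Theorem 11]{PFLX} and \cite[Theorem 3]{FL26} are also proved by duality.

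Our ingredients are classical. The use of Cramer's rule at a local maximizer of the absolute determinant goes back at least to Knuth \cite{Knuth} (see also \cite{GOSTZ}), and we share this step with \cite{FL18,XFLP}. Our identity \eqref{eq:key} is an instance of the fact that $BGC$ is the same for all generalized inverses $G$ of $A$, when the rows of $B$ lie in the row space of $A$ and the columns of $C$ lie in its column space (see \cite{RM}). Its analogue for the Moore--Penrose pseudoinverse is used to compare spectral norms in \cite[Proposition 12]{FL26}. For symmetric matrices of rank 1, \cite[\S2.1]{XFL} already gave a direct argument by H\"older's inequality. What we add is the observation that \eqref{eq:key} replaces the dual construction in every rank, together with a shorter treatment of the rank-2 exchange step. Our proofs do not rely on any result of these papers.

\section{The block construction and an identity}\label{sec:block}

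Let $\tilde A:=A[\sigma,\tau]$ be a nonsingular $r\times r$ submatrix. With the selection matrices $R:=I_m[\sigma,:]$ and $S:=I_n[:,\tau]$, we have $\tilde A=RAS$. The \emph{block solution} over $\tilde A$ is
\[
H:=S\tilde A^{-1}R .
\]
That is, $H[\tau,\sigma]=\tilde A^{-1}$, and $H$ vanishes elsewhere. So $H$ has at most $r^2$ nonzeros, and $\|H\|_1=\|\tilde A^{-1}\|_1$.

\begin{theorem}[{\cite[Theorem 5]{FL18}}]\label{thm:block}
Every block solution satisfies \ref{P1} and \ref{P2}.
\end{theorem}

\begin{proof}
We have $HAS=S$, and multiplying on the right by $\tilde A^{-1}R$ gives \ref{P2}. Multiplying instead on the left by $A$ shows that $AH$ fixes the columns of $AS$. These are $r$ independent columns of $A$, so they span its column space, and \ref{P1} follows.
\end{proof}

Now put
\[
X:=\tilde A^{-1}A[\sigma,:]\in\mathbb{R}^{r\times n},
\qquad
Y:=A[:,\tau]\,\tilde A^{-1}\in\mathbb{R}^{m\times r}.
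\]
Cramer's rule says that replacing column $k$ of $\tilde A$ by $A[\sigma,j]$ multiplies the determinant by $x_{kj}$, and that replacing row $\ell$ of $\tilde A$ by $A[i,\tau]$ multiplies it by $y_{i\ell}$.

\begin{proposition}
For every generalized inverse $G$ of $A$,
\begin{equation}\label{eq:key}
\tilde A^{-1}=XGY .
\end{equation}
\end{proposition}

\begin{proof}
$XGY=\tilde A^{-1}R(AGA)S\tilde A^{-1}=\tilde A^{-1}(RAS)\tilde A^{-1}=\tilde A^{-1}$.
\end{proof}

This is all that the main theorem requires, and the reader may go straight to \S\ref{sec:approx} for it.

\section{Exact solution}

In this section, we combine \eqref{eq:key} with the triangle inequality in the form
\begin{equation}\label{eq:tri}
|u^\top Gv|\leq\|u\|_{\max}\,\|v\|_{\max}\,\|G\|_1
\qquad(u\in\mathbb{R}^n,\ v\in\mathbb{R}^m).
\end{equation}

\subsection{Rank 1}

\begin{theorem}[{\cite[Theorem 6]{FL18}}]
If $r=1$, then the block solution $H$ over an entry of largest absolute value is a reflexive generalized inverse with $\|H\|_1=\|H_{\rm opt}\|_1$.
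\end{theorem}

\begin{proof}
Here $X$ and $Y$ are a row and a column of $A$ divided by that entry, so their entries lie in $[-1,1]$. Hence $\|H\|_1=|XH_{\rm opt}Y|\leq\|H_{\rm opt}\|_1$, and Theorem \ref{thm:block} gives the rest.
\end{proof}

\subsection{Rank 2}

As in \cite{FL18}, we compare $\tilde A$ with the submatrices that differ from it in one row or one column. The single inequality \eqref{eq:swap} below does the work of the six claims used there.

\begin{theorem}[{\cite[Theorem 7]{FL18}}]
Suppose that $r=2$, and that $DAE\geq0$ for some diagonal matrices $D,E$ with diagonal entries $\pm1$. Among the nonsingular $2\times2$ submatrices of $A$, let $\tilde A$ have an inverse of least 1-norm. Then the block solution $H$ over $\tilde A$ is a reflexive generalized inverse with $\|H\|_1=\|H_{\rm opt}\|_1$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:block}, we need only show that $\|\tilde A^{-1}\|_1\leq\|H_{\rm opt}\|_1$. Passing from $A$ to $DAE$ changes only signs in the inverses of the submatrices, and in the generalized inverses (which correspond under $G\mapsto EGD$). So we may take $A\geq0$.

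Let $z:=(1,-1)^\top$. For every nonsingular $2\times2$ matrix $M\geq0$, the adjugate formula gives
\begin{equation}\label{eq:two}
\|M^{-1}\|_1=\frac{m_{11}+m_{12}+m_{21}+m_{22}}{|\det M|}=|z^\top M^{-1}z| .
\end{equation}
Let $p,q>0$ be the sums of the first and second rows of $\tilde A$, and let $(\alpha,\beta)$ be row $i$ of $Y$. Then $A[i,\tau]=(\alpha,\beta)\tilde A$ has sum $\alpha p+\beta q\geq0$. Putting it in place of the first row of $\tilde A$ multiplies the determinant by $\alpha$. Therefore
\begin{equation}\label{eq:swap}
\alpha(p+q)\leq(\alpha p+\beta q)+q .
\end{equation}
Indeed, for $\alpha>0$ the new matrix is a nonsingular submatrix of $A$, and \eqref{eq:swap} is the minimality of $\|\tilde A^{-1}\|_1$, written out by \eqref{eq:two}. For $\alpha\leq0$, it holds because the right-hand side is positive.

Now \eqref{eq:swap} reduces to $\alpha-\beta\leq1$, and replacing the second row instead gives $\beta-\alpha\leq1$. Thus $\|Yz\|_{\max}\leq1$. The same argument for $A^\top$ and $\tilde A^\top$ gives $\|X^\top z\|_{\max}\leq1$. By \eqref{eq:two}, \eqref{eq:key} and \eqref{eq:tri},
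\[
\|\tilde A^{-1}\|_1=|z^\top\tilde A^{-1}z|=|(X^\top z)^\top H_{\rm opt}(Yz)|\leq\|H_{\rm opt}\|_1 . \qedhere
\]
\end{proof}

\section{Approximation}\label{sec:approx}

We turn to arbitrary rank and the main theorem.

\begin{definition}[{\cite[Definition 8]{FL18}}]
Let $\epsilon\geq0$. A nonsingular $r\times r$ submatrix $A[\sigma,\tau]$ is a \emph{$(1+\epsilon)$-local maximizer} if exchanging one index of $\sigma$ for a row index outside $\sigma$, or one index of $\tau$ for a column index outside $\tau$, never multiplies its absolute determinant by more than $1+\epsilon$.
\end{definition}

\begin{theorem}[{\cite[Theorem 9]{FL18}, with an entrywise bound}]\label{thm:main}
Let $\epsilon\geq0$, and let $H$ be the block solution over a $(1+\epsilon)$-local maximizer $\tilde A$. Then $H$ is a reflexive generalized inverse of $A$ with at most $r^2$ nonzeros, each of absolute value at most $(1+\epsilon)^2\|H_{\rm opt}\|_1$. In particular,
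\[
\|H\|_1\leq r^2(1+\epsilon)^2\,\|H_{\rm opt}\|_1 .
\]
\end{theorem}

\begin{proof}
By Theorem \ref{thm:block}, only the bound on the $r^2$ entries of $\tilde A^{-1}$ remains. We have $X[:,\tau]=Y[\sigma,:]=I_r$. By Cramer's rule, every other entry of $X$ or $Y$ is the factor by which one exchange multiplies $\det\tilde A$. So all entries of $X$ and $Y$ have absolute value at most $1+\epsilon$, and \eqref{eq:key} with $G:=H_{\rm opt}$ gives
\[
\bigl|(\tilde A^{-1})_{k\ell}\bigr|
=\Bigl|\sum_{j=1}^n\sum_{i=1}^m x_{kj}\,g_{ji}\,y_{i\ell}\Bigr|
\leq(1+\epsilon)^2\,\|H_{\rm opt}\|_1 . \qedhere
\]
\end{proof}

For completeness, we recall the argument of \cite[Theorem 10]{FL18} that such an $\tilde A$ can be found efficiently when $A$ is rational and $\epsilon>0$. Scale $A$ by the product of its denominators. This leaves the local maximizers unchanged, and it gives an integer matrix whose largest absolute entry $\gamma$ has polynomially many bits. Every nonzero $r\times r$ minor now has absolute value between $1$ and $(r\gamma)^r$. So, from any nonsingular starting submatrix, a sequence of exchanges that each gain a factor of more than $1+\epsilon$ has length at most
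\[
\frac{r\ln(r\gamma)}{\ln(1+\epsilon)}\leq\Bigl(1+\frac1\epsilon\Bigr)\,r\ln(r\gamma).
\]

\section{Remarks}

Theorem \ref{thm:main} allows $r^2$ to be replaced by the actual number of nonzeros of $H$. In the worst case, however, the factor $r^2$ for this local search is essentially tight; see the appendix of \cite{XFLP}.

The earlier dual solutions can be recovered from \eqref{eq:key}. Taking its trace inner product with an $r\times r$ matrix $M$ gives
\[
\langle M,\tilde A^{-1}\rangle=\langle A^\top WA^\top,G\rangle,
\qquad\text{where } W:=R^\top\tilde A^{-\top}M\tilde A^{-\top}S^\top .
\]
For $M=\sign(\tilde A^{-1})$, this $W$ is, up to scaling, the dual solution of \cite{XFLP}. So that proof certifies one signed sum of the equations \eqref{eq:key}. Working with the equations themselves removes the linear program and its dual, the choice of $W$, the evaluation of its objective, and the blockwise feasibility check. It also removes the choice of signs, which is the step of \cite{FL18} that needed repair.

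Finally, the same proof covers the symmetric variant \cite[Theorem 2.6]{XFLP}, in which $A=A^\top$, $\sigma=\tau$, and an exchange acts on rows and columns at once. There $H$ is symmetric, $Y=X^\top$, and $A=AHA=X^\top\tilde AX$. Exchanging the $k$th index of $\tau$ for $j$ therefore multiplies the determinant by $x_{kj}^2$. At a $(1+\epsilon)$-local maximizer for these exchanges we have $\|X\|_{\max}^2\leq1+\epsilon$, and \eqref{eq:key} gives the factor $r^2(1+\epsilon)$.

\end{document}
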